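\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\newcommand{\mI}{\mathsf I}
\newcommand{\mL}{\mathsf L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\hC}{\widehat{\mathbb C}}
\newcommand{\dif}{\,\mathrm d}

\title{On Face Designs and Order-Optimal Pilot Experiments for Polynomial Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pilot experiment for a generalized linear model has to be planned before the coefficients are known. We determine, up to constant factors, how efficient it can be when the region is a cube and the basis is any fixed hierarchical set of monomials. Suppose that $q$ factors have a squared term and that the other factors interact up to order $s$. We first prove that runs on faces of dimension $q+s$ can retain a fixed fraction of the information of any design, whatever the link and the coefficients are. For the log, logit and probit links and predictors bounded by $R$, we then find the exact order $1/N$ of the best worst-case L-efficiency. For the logit link, $N=R+R^{q/2}(\log R)^s$. Order $N$ runs are necessary and sufficient to attain this order, except that our exact design loses a logarithmic factor for the logit link with $q=2$. The uniform target is never order-optimal with two or more factors. With three or more factors, the arcsine target is order-optimal exactly when every factor has a squared term. The constants depend on the basis and are not explicit.
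\end{abstract}

\section{Introduction}

Binary and count responses are usually analyzed with generalized linear models (GLMs), and a good design for a GLM depends on the coefficients that the experiment is meant to reveal. Let the design variable $x$ range over $\Omega=[-1,1]^d$. A model specification $M=(h,g,\beta)$ consists of a link $h$, a basis $g=(g_1,\ldots,g_l)^\top$ and coefficients $\beta$, with linear predictor $\eta=\beta^\top g$. A design $\xi$ is a probability measure on $\Omega$. It is an exact design with $n$ runs if it is the empirical measure of $n$ points. Its information matrix is
\[
\mI(\xi;M)=\int_\Omega g(x)\,\psi(\eta(x))\,g(x)^\top\dif\xi(x),
\]
where the weight function $\psi>0$ is determined by the link and the response distribution. For a nonzero positive semidefinite matrix $\mL$, the L-efficiency of $\xi$ is
\[
\eff_{\mL}(\xi;M)=\frac{\inf_\zeta\tr[\mI^{-1}(\zeta;M)\mL]}{\tr[\mI^{-1}(\xi;M)\mL]}.
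\]
The infimum is over nonsingular designs, and a singular $\xi$ is given efficiency zero. A pilot design should keep this quantity large for all plausible $M$ at once.

Li and Deng (2021) bounded the L-efficiency of a design from below in terms of its discrepancy from a target distribution and the efficiency of that target. They compared uniform and arcsine targets by simulation. Their bound leaves three questions open. What worst-case efficiency is attainable? Where should the runs be placed? How many runs are needed?

Robust designs for a given collection of models can be computed (Woods et al., 2006; Li et al., 2020). Braess and Dette (2007) gave conditions under which the support of a maximin design grows without bound with the parameter region. The effect of the coefficient norm on logistic regression has been studied for Gaussian and related random covariates (Hsu and Mazumdar, 2023; Chardon et al., 2024), and for the warm-up phase of bandit algorithms (Mason et al., 2022). For main-effect models it is well understood that all factors but one can be set to extreme levels in each run (Yang et al., 2011; Schmidt and Schwabe, 2017). The level sets of $\eta$ are then convex, which is no longer true with interactions. Results with interactions concern particular models or coefficient ranges (Dette et al., 2020; Freise et al., 2020). We know of no earlier reduction to low-dimensional faces that holds for all links and all interaction coefficients.

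In this work we prove such a reduction for every hierarchical polynomial basis. It loses a constant factor, and we show that some loss is unavoidable. We use it to answer the three questions for the log, logit and probit links, in order of magnitude as the bound on the predictor grows with the basis fixed. One logarithmic gap remains for exact designs, namely for the logit link when exactly two factors have squared terms. A notable consequence is that interactions never change the power of the predictor bound in the optimal rate. That power depends only on the link and on the number of factors with squared terms.

Section 2 introduces face designs, establishes their efficiency and discusses the choice of target. Section 3 gives examples, and Section 4 concludes. Two lemmas are proved in the Appendix.

\section{Face Design and Its L-Efficiency}

Throughout, the basis consists of monomials, contains all main effects, and is \emph{hierarchical}: it contains every divisor of each of its members. Let $\cP$ be its span. Factor $j$ is \emph{curved} if $x_j^2\in\cP$, and \emph{linear} otherwise. The curved factors are numbered $1,\ldots,q$. Let $s$ be the largest number of linear factors in one monomial, so that $s=0$ exactly when $q=d$. Put
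\[
\Gamma=\{x\in\Omega:\ \text{at most $s$ linear factors have levels in }(-1,1)\}.
\]
This is a finite union of $(q+s)$-dimensional faces of $\Omega$, which we call the faces of $\Gamma$. A \emph{face design} is a design supported on $\Gamma$.

For $p=\gamma^\top g$ we have $\gamma^\top\mI(\xi;M)\gamma=\int p^2\psi(\eta)\dif\xi$. Comparisons in the Loewner order $\succeq$ are therefore comparisons of these integrals over $p\in\cP$. The letters $c,C$ denote positive constants that depend only on the basis and on the number $K$ of Section 2.2. The symbol $\asymp$ means equality up to such constants.

\subsection{Faces of the Cube Retain the Information}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. The following boundary principle on level sets is our main tool.

\begin{lem}\label{lem:boundary}
For every $k\ge2$ there is $c_k\in(0,1]$ with the following property. Let $f,p$ be real multi-affine polynomials in $k$ variables, both of total degree less than $k$. For every zero $z\in[-1,1]^k$ of $f$, there is a zero $z'$ of $f$ on the boundary of the cube with $|p(z')|\ge c_k|p(z)|$.
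\end{lem}

The idea is as follows. In a coordinate plane, $f$ and $p$ typically have two common complex zeros. If $p$ is negligible at both ends of the real curve $f=0$, those ends account for both zeros. On the other hand, the missing monomial of degree $k$ forces a component of the common zero set through $(\infty,\ldots,\infty)$. The proof turns this conflict into a bound that is uniform in $f$.

\begin{thm}\label{thm:face}
Suppose that $s\ge1$.
\begin{enumerate}
\item[(a)] For all $\eta,p\in\cP$ and $x\in\Omega$, there is $x'\in\Gamma$ with $\eta(x')=\eta(x)$ and $|p(x')|\ge c_{s+1}^{d}|p(x)|$.
\item[(b)] For every $\beta$ and every finitely supported design $\xi$, there is a face design $\xi'$ such that, for all links simultaneously,
\[
\mI(\xi';M)\succeq c_{s+1}^{2d}\,l^{-1}\,\mI(\xi;M).
\]
\end{enumerate}
\end{thm}

\begin{proof}
If $x\notin\Gamma$, choose $s+1$ linear factors with levels in $(-1,1)$ and fix all other factors. In the chosen variables, $\eta-\eta(x)$ and $p$ are multi-affine of degree at most $s$. Lemma \ref{lem:boundary} moves at least one more factor to an extreme level. At most $d$ such steps prove (a).

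For (b), apply the theorem of Kiefer and Wolfowitz (1960) on the compact set $\Gamma_x=\Gamma\cap\{\eta=\eta(x)\}$. It gives a design $\zeta_x$ on $\Gamma_x$ with $\max_{\Gamma_x}p^2\le l\int p^2\dif\zeta_x$ for all $p\in\cP$. By (a), $\int p^2\dif\zeta_x\ge c_{s+1}^{2d}l^{-1}p(x)^2$. Since $\psi(\eta)$ is constant on $\Gamma_x$, we can take $\xi'=\int\zeta_x\dif\xi(x)$.
\end{proof}

The number $s$ in the definition of $\Gamma$ cannot be lowered. Let $S$ be a set of $s$ linear factors that occur in one monomial, and take
\[
p=\prod_{j\in S}(1-x_j),\qquad \eta=-b\sum_{j\in S}(1-x_j),\qquad b\ge1.
\]
If some factor in $S$ is at an extreme level, then $p=0$ or $\eta\le-2b$. For the log, logit and probit links this gives $p^2\psi(\eta)\le C\exp(-2b)$. At $x_j=1-1/b$, however, $p^2\psi(\eta)\asymp b^{-2s}$.

Nor can the reduction be lossless in general. For Poisson regression with all two-factor interactions, take $p=1+\epsilon\sum_jx_j$ and $\eta=-2\epsilon\sum_jx_j+2\epsilon^2\sum_{i<j}x_ix_j$. Then
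\[
\log\{p^2\exp(\eta)\}=-\epsilon^2\textstyle\sum_jx_j^2+O(\epsilon^3).
\]
For small $\epsilon$, no design on the boundary of $\Omega$ dominates the center point.

\subsection{An Exact Face Design for Pilot Experiments}

The design in Theorem \ref{thm:face} depends on $\beta$. We now remove this dependence. Fix $K\ge1$, and let $2\le R\le H$ and $\kappa\in\{0,1\}$. The model space $\cM(R,H,\kappa)$ consists of all specifications with $\max_\Omega|\eta|\le R$ whose weight function $\psi:\mathbb R\to(0,\infty)$ satisfies the following conditions.
\begin{enumerate}
\item[(W1)] $\psi(t')\ge\psi(t)/K$ whenever $t,t'\in[-R,R]$ and $|t-t'|\le R/H$.
\item[(W2)] If $\kappa=0$, then $\psi$ is monotone. If $\kappa=1$, every $t$ is an end point of an interval of length one on which $\psi\ge\psi(t)/K$.
\end{enumerate}
Define
\[
N=\kappa R+H^{q/2}(\log H)^s.
\]
The links in Table \ref{tab} satisfy these conditions with an absolute constant $K$. Whenever we name one of these links, $H$ and $\kappa$ take the tabulated values.

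\begin{table}[ht]
\centering
\caption{The order $N$ for three links}\label{tab}
\begin{tabular}{lcccc}
\toprule
Link & Order of $\psi(t)$ & $H$ & $\kappa$ & Order of $N$\\
\midrule
log (Poisson) & $\exp(t)$ & $R$ & 0 & $R^{q/2}(\log R)^s$\\
logit & $\exp(-|t|)$ & $R$ & 1 & $R+R^{q/2}(\log R)^s$\\
probit & $(1+|t|)\exp(-t^2/2)$ & $R^2$ & 1 & $R+R^{q}(\log R)^s$\\
\bottomrule
\end{tabular}
\end{table}

For $0<\tau\le1$ and $t\in[-1,1]$, define the local spacing
\[
\rho_{j,\tau}(t)=
\begin{cases}
\frac12\min\{1-|t|+\tau,\sqrt\tau\},& j\text{ curved},\\[2pt]
\frac12(1-|t|+\tau),& j\text{ linear}.
\end{cases}
\]
For $\nu\ge1$, a \emph{$(\tau,\nu)$-grid} for factor $j$ is a subset of $[-1,1]$ that meets every closed interval $J\subset[-1,1]$ with $\int_J\dif t/\rho_{j,\tau}(t)\ge1/\nu$. Quantiles of this measure give such a grid with at most $C\nu\tau^{-1/2}$ points for a curved factor, and at most $C\nu\log(2/\tau)$ points for a linear factor. A $(\tau,\nu)$-grid is also a $(\tau',\nu')$-grid for $\tau'\ge\tau$ and $\nu'\le\nu$.

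The next lemma is a weighted analogue of the norming meshes of Calvi and Levenberg (2008). Its point is that only one factor needs additional refinement.

\begin{lem}\label{lem:grid}
There is $\nu_0\ge1$, depending only on the basis and $K$, with the following property. Let $M\in\cM(R,H,\kappa)$ and $p\in\cP$, and let $z$ lie on a face of $\Gamma$. There are $\tau\in[1/H,1]$ and a coordinate $i$ of that face such that every product of $(\tau,\nu_0)$-grids on the face, whose $i$th factor is a $(\tau,\nu_0(1+\kappa R\tau))$-grid, contains a point $x$ with
\begin{equation}\label{eq:good}
p(x)^2\psi(\eta(x))\ge\nu_0^{-1}p(z)^2\psi(\eta(z)).
\end{equation}
\end{lem}

Put $\nu=3\nu_0$. On each face of $\Gamma$, take the following sets, using quantile grids.
\begin{enumerate}
\item[(i)] The product of $(1/H,\nu)$-grids.
\item[(ii)] If $\kappa=1$, then for each $\tau\in\{1/R,2/R,4/R,\ldots\}\cap(0,1]$ and each coordinate $i$, the product of a $(\tau,\nu R\tau)$-grid in coordinate $i$ and $(\tau,\nu)$-grids in the others.
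\end{enumerate}
Let $\xi^*$ be the exact design with one run at each point of the union.

\begin{thm}\label{thm:design}
The size $n$ of $\xi^*$ is at most $CN$ if $(\kappa,q)\ne(1,2)$, and at most $C\{N+R(\log R)^{s+1}\}$ if $(\kappa,q)=(1,2)$. For every $M\in\cM(R,H,\kappa)$ and every design $\zeta$,
\begin{equation}\label{eq:dom}
\mI(\xi^*;M)\succeq\frac cn\,\mI(\zeta;M).
\end{equation}
In particular, $\eff_{\mL}(\xi^*;M)\ge c/n$ for every $\mL$.
\end{thm}

\begin{proof}
The sets in (i) have at most $CH^{q/2}(\log H)^s$ points. Those in (ii) have at most
\[
C\sum_\tau R\,\tau^{1-q/2}\{\log(2/\tau)\}^s
\]
points. This sum is $O(R)$ for $q\le1$, $O(R(\log R)^{s+1})$ for $q=2$, and $O(R^{q/2}(\log R)^s)$ for $q\ge3$. The size bounds follow.

Fix $M$ and $p$. By Theorem \ref{thm:face}(a), some $z\in\Gamma$ satisfies
\begin{equation}\label{eq:z}
p(z)^2\psi(\eta(z))\ge c\max_\Omega p^2\psi(\eta).
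\end{equation}
This also holds for $s=0$, since then $\Gamma=\Omega$. Take $\tau$ and $i$ from Lemma \ref{lem:grid}. If $\kappa R\tau\le1$, the set in (i) meets the requirements of the lemma. Otherwise the set in (ii) with parameter $\tau'\le\tau<2\tau'$ does, because $1+R\tau\le3R\tau'$. Thus some run satisfies \eqref{eq:good}, and
\[
\int p^2\psi(\eta)\dif\xi^*\ge\frac cn\max_\Omega p^2\psi(\eta)\ge\frac cn\int p^2\psi(\eta)\dif\zeta.\qedhere
\]
\end{proof}

The design uses neither the coefficients nor the particular link within the model space. Inequality \eqref{eq:dom} passes to principal submatrices, so it covers every submodel of the basis. It also bounds the D-efficiency, and prediction criteria in which $\mL$ depends on $M$. Any larger run size can be reached by replicating the points as evenly as possible, at the cost of a factor of two.

We next prove a converse. For a fixed link, write
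\[
\eff_{\min}(\xi)=\inf\{\eff_{\mL}(\xi;M):\ \max\nolimits_\Omega|\eta|\le R,\ \mL\succeq0,\ \mL\ne0\}.
\]

\begin{thm}\label{thm:lower}
For the log, logit and probit links, every design satisfies $\eff_{\min}(\xi)\le C/N$. If $\xi$ has $m$ support points, then also $\eff_{\min}(\xi)\le Cm/N^2$. Both bounds remain true when the criterion is restricted to the variance of one suitably chosen coefficient, which depends only on the basis.
\end{thm}

\begin{proof}
Choose a basis monomial $x^\alpha$ that contains $s$ linear factors and divides no other basis monomial. Let $S$ be the set of its linear factors, and let $\mL$ select the variance of its coefficient.

Suppose that $\psi(\eta)\ge w_0$ on a box $B\subset\Omega$ with side lengths $r_j$. Rescaling $B$ to the unit cube preserves $\cP$ and multiplies the coefficient of $x^\alpha$ by $r^\alpha$. Hence the uniform design on $B$ estimates this coefficient with variance at most $C/(w_0r^{2\alpha})$. For any $a$, the polynomial $(x-a)^\alpha$ lies in $\cP$ and has this coefficient equal to one. The variance under $\xi$ is therefore at least $1/\int(x-a)^{2\alpha}\psi(\eta)\dif\xi$. It follows that
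\begin{equation}\label{eq:test}
\eff_{\mL}(\xi;M)\le C\int\Phi_M\dif\xi,\qquad
\Phi_M(x)=\frac{\psi(\eta(x))}{w_0}\prod_j\Big(\frac{x_j-a_j}{r_j}\Big)^{2\alpha_j}.
\end{equation}
We construct two families of models, each satisfying
\begin{equation}\label{eq:sum}
\sum_M\Phi_M(x)^{1/2}\le C\qquad(x\in\Omega).
\end{equation}

The first family is used for the two binary links. Take $\eta=R(x_1-a_1)/2$ with $a_1\in R^{-1}\mathbb Z\cap[-1,0]$, and put $a_j=0$ for $j>1$. With $B=[a_1,a_1+1/R]\times[0,1]^{d-1}$ we can take $w_0=c$. Then $\Phi_M\le C\exp(-cR|x_1-a_1|)$, which gives \eqref{eq:sum}. This family has at least $R$ members.

For the second family, Table \ref{tab} shows that all three links satisfy
\begin{equation}\label{eq:tail}
\psi(-R/2-\Delta)\le C\exp\{-H\Delta/(2R)\}\,\psi(-R/2),\qquad 0\le\Delta\le R/2.
\end{equation}
For $j\le q$, take $a_j\in H^{-1/2}\mathbb Z\cap[-1,0]$ and $r_j=H^{-1/2}$. For $j\in S$, take $a_j=1$ and $r_j\in\{1,1/2,1/4,\ldots\}\cap[1/H,1]$. Set $\eta=-R/2-\Delta$, where
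\[
\Delta(x)=\frac R{8d}\Big\{\sum_{j\le q}(x_j-a_j)^2+\sum_{j\in S}\frac{1-x_j}{Hr_j}\Big\}\in[0,R/2].
\]
Let $B$ have sides $[a_j,a_j+r_j]$ for $j\le q$, $[1-r_j,1]$ for $j\in S$, and $[0,1]$ otherwise. On $B$ we have $\Delta\le R/H$, so we can take $w_0=\psi(-R/2)/K$. By \eqref{eq:tail},
\[
\Phi_M(x)\le C\prod_{j\le q}\exp\{-cH(x_j-a_j)^2\}\prod_{j\in S}\Big(\frac{1-x_j}{r_j}\Big)^2\exp\Big(-c\,\frac{1-x_j}{r_j}\Big).
\]
Summing the square roots one coordinate at a time gives \eqref{eq:sum}. This family has at least $cH^{q/2}(\log H)^s$ members.

The larger available family has at least $cN$ members. By \eqref{eq:sum}, $\sum_M\int\Phi_M\dif\xi\le C$, and \eqref{eq:test} gives the first bound. If $\xi$ has weights $\lambda_1,\ldots,\lambda_m$, then
\[
\sum_M\Big(\int\Phi_M\dif\xi\Big)^{1/2}\le C\sum_{i=1}^m\lambda_i^{1/2}\le C\sqrt m,
\]
which gives the second.
\end{proof}

\subsection{Choice of Target Distribution}

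The construction also gives a fully explicit target $F^*$. Choose a face of $\Gamma$ uniformly at random. On that face, draw the coordinates independently, using the arcsine distribution for curved factors and the density proportional to $(1-|t|+1/H)^{-1}$ for linear factors.

\begin{thm}\label{thm:target}
(a) For every $M\in\cM(R,H,\kappa)$ and every design $\zeta$,
\[
\mI(F^*;M)\succeq\frac{c}{(\kappa R+H^{q/2})(\log H)^s}\,\mI(\zeta;M).
\]
(b) For each of the log, logit and probit links, there is a predictor with $\max_\Omega|\eta|\le R$ at which every L-efficiency of the uniform target is at most $CH^{-d}$, and every L-efficiency of the product arcsine target is at most $CH^{-d/2}$. The same bounds hold for the expected efficiency of a random design of any size whose runs each have the respective distribution.
\end{thm}

\begin{proof}
(a) Fix $M$ and $p$. Take $z$ as in \eqref{eq:z}, and $\tau,i$ as in Lemma \ref{lem:grid}. Let $D$ be the set of points of the face that satisfy \eqref{eq:good}. Put $\nu_i=\nu_0(1+\kappa R\tau)$, and $\nu_j=\nu_0$ for $j\ne i$.

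For each coordinate $j$, cut $[-1,1]$ into intervals whose measure under $\dif t/\rho_{j,\tau}$ lies between $1/(4\nu_j)$ and $1/(2\nu_j)$. Draw one point independently from each interval according to this measure. The result is always a $(\tau,\nu_j)$-grid, so the product of these grids always meets $D$. Taking the expected number of its points in $D$ gives
\[
\int_D\prod_j\frac{\mathrm dx_j}{\rho_{j,\tau}(x_j)}\ge\frac c{1+\kappa R\tau}.
\]
For curved factors, $\rho_{j,\tau}(t)\ge\frac12\sqrt{\tau(1-|t|)}$. For linear factors, $\rho_{j,\tau}\ge\rho_{j,1/H}$. Hence
\[
F^*(D)\ge\frac{c\,\tau^{q/2}}{(1+\kappa R\tau)(\log H)^s}.
\]
Finally, $\tau^{-q/2}(1+\kappa R\tau)\le\kappa R+2H^{q/2}$ for $1/H\le\tau\le1$. Integrating $p^2\psi(\eta)$ over $D$ proves (a).

(b) Take $\eta=-R/2-\frac R{4d}\sum_j(1-x_j)$, and let $\zeta$ be uniform on $[1-1/H,1]^d$. Rescaling this box shows that
\[
p(x)^2\le C\prod_j\{1+H(1-x_j)\}^{2l}\int p^2\dif\zeta\qquad(p\in\cP).
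\]
By (W1) and \eqref{eq:tail}, every design $\xi$ therefore satisfies
\[
\mI(\xi;M)\preceq C\Big[\int\exp\Big\{-cH\sum_j(1-x_j)\Big\}\dif\xi\Big]\mI(\zeta;M).
\]
The integral is $O(H^{-d})$ for the uniform target and $O(H^{-d/2})$ for the arcsine target. It is linear in $\xi$, which gives the statement for random designs.
\end{proof}

\begin{cor}\label{cor:main}
Fix a hierarchical basis and the log, logit or probit link.
\begin{enumerate}
\item[(a)] $\sup_\xi\eff_{\min}(\xi)\asymp1/N$ for $R\ge2$.
\item[(b)] A design with $\eff_{\min}(\xi)\ge\epsilon/N$ has at least $c\epsilon N$ support points. Except for the logit link with $q=2$, the design $\xi^*$ has $O(N)$ runs and $\eff_{\min}(\xi^*)\ge c/N$. In the excepted case these two bounds hold with $N\log R$ in place of $N$.
\item[(c)] As $R\to\infty$, the uniform target is not order-optimal for any $d\ge2$. For $d\ge3$, the arcsine target is order-optimal if and only if $q=d$.
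\end{enumerate}
\end{cor}

\begin{proof}
Theorems \ref{thm:design} and \ref{thm:lower} give (b), and they give (a) outside the excepted case. In that case, Theorem \ref{thm:target}(a) shows that $F^*$ attains order $1/N$. For (c), note that $N=o(H^d)$ when $d\ge2$, and $N=o(H^{d/2})$ when $d\ge3$ and $q<d$. Now apply Theorem \ref{thm:target}(b). When $q=d$, the target $F^*$ is the arcsine distribution and $s=0$, so Theorem \ref{thm:target}(a) applies.
\end{proof}

\section{Examples}

We apply the results to bases of the kind used by Li and Deng (2021), letting the coefficient range grow.

\textbf{Example 1.} For the logistic main-effect model with $d=4$, we have $q=0$ and $s=1$. A design with $O(R)$ runs on the 32 edges has worst-case efficiency of the optimal order $R^{-1}$. The uniform target has worst-case efficiency $O(R^{-4})$, and the arcsine target has $O(R^{-2})$. The latter bounds also hold in expectation for scrambled Sobol designs of any size and for their arcsine transforms, respectively.

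\textbf{Example 2.} For the probit model with $d=6$ and interactions $x_1x_2$, $x_2x_3$ and $x_4x_6$, we have $q=0$ and $s=2$. Again $O(R)$ runs attain the optimal order $R^{-1}$, now on two-dimensional faces. The uniform and arcsine targets give only $O(R^{-12})$ and $O(R^{-6})$. The optimal order remains $R^{-1}$ if all interactions of all orders are added.

\textbf{Example 3.} Consider logistic models with $d=7$ and all two-factor interactions. Suppose that one factor has a squared term, but it is not known which. The union of the seven corresponding designs has $O(R)$ runs and worst-case efficiency of order $R^{-1}$. With three squared terms, the optimal order falls to $R^{-3/2}(\log R)^{-2}$. With all seven it is $R^{-7/2}$, and the arcsine target attains it.

\section{Discussion}

For hierarchical polynomial GLMs on the cube, the order of interaction among the linear factors determines how many of them must leave their extreme levels in one run. For the three standard links, this fact leads to the exact order of the best worst-case efficiency of a pilot design. It also shows that an unsuitable target can cost a power of $R$, which no accuracy in approximating that target will recover.

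The results concern a fixed basis and a growing coefficient range. The constants $c_k$ and $\nu_0$ come from compactness arguments, so $\xi^*$ is specified only up to the choice of $\nu_0$. We make no claim about the best design for a small budget such as 16 or 32 runs.

Several questions remain. First, explicit constants and their true dependence on $d$ would be valuable. Second, we do not know whether $O(N)$ runs suffice for the logit link with $q=2$. Third, mixture experiments call for a version of Theorem \ref{thm:face} on constrained regions.

\section*{Appendix}

In this appendix, $n$ is only a sequence index. Let $\hC$ be the Riemann sphere. The zeros in $\hC^k$ of a multi-affine polynomial are those of its homogenization of degree one in each variable. Thus $(\infty,\ldots,\infty)$ is a zero exactly when the monomial of degree $k$ is absent.

\medskip
\noindent\emph{Moves in a coordinate plane.}

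Let $f,p$ be real and multi-affine in two variables, and let $z$ be a zero of $f$ in the interior of a rectangle. If a partial derivative of $f$ vanishes at $z$, then $f$ vanishes on an axis-parallel line through $z$. Since $p$ is affine on that line, $|p|\ge|p(z)|$ at one of the two points where it leaves the rectangle. We call this the \emph{degenerate case}.

Otherwise, the zero set of $f$ in $\hC^2$ is the graph of a M\"obius map. Follow its real branch from $z$ in both directions until it meets the boundary of the rectangle. We call the result the \emph{arc} through $z$. Both coordinates are strictly monotone along it.

\begin{lem}\label{lem:arc}
Suppose that $p(z)\ne0$ and that $|p|\le\epsilon|p(z)|$ at both ends of the arc, where $\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] Let $z'$ lie on the arc between $z$ and an end $v$. If $|z'_j-z_j|\le\frac12|v_j-z_j|$ for at least one $j$, then $|p(z')|\ge|p(z)|/3$.
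\item[(b)] The polynomials $f,p$ have exactly two common zeros in $\hC^2$. For each such zero $x$, there is an end $v$ with $|x_j-v_j|\le2\epsilon|z_j-v_j|$ for $j=1,2$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $p(z)=1$. Rescale the coordinates to $(a,b)$ so that the ends are $(0,0)$ and $(1,1)$. After exchanging the coordinates if necessary, the curve is $b(1-a)=\lambda a(1-b)$ with $0<\lambda\le1$. It is parametrized by $a=t/(1+t)$ and $b=\lambda t/(1+\lambda t)$. Modulo $f$, we can write
\[
p=p_0(1-a)(1-b)+p_1ab+\gamma\theta,\qquad\theta=a(1-b),\qquad|p_0|,|p_1|\le\epsilon.
\]
So $|p-\gamma\theta|\le\epsilon$ on the arc, and $|\gamma|\theta(z)\ge0.9$. The map $(a,b)\mapsto(1-b,1-a)$ preserves the curve and $\theta$ and exchanges the ends. It is therefore enough to treat one end in each part.

(a) Toward $(1,1)$, both $a$ and $(1-b)/(1-a)$ are nondecreasing. For either choice of $j$, it follows that $1-b$ keeps at least half its value at $z$. Thus $\theta(z')\ge\theta(z)/2$, and $|p(z')|\ge0.45-0.1$.

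(b) The common zeros correspond to the two roots in $\hC$ of $p_0+\gamma t+\lambda p_1t^2$. By Rouch\'e's theorem, one root has $|t|<1$. It satisfies $|t|\le\epsilon/(|\gamma|-\epsilon)\le\epsilon\theta(z)/0.8$. At this root,
\[
|a|\le2\epsilon\theta(z)\le2\epsilon a(z),\qquad|b|\le2\epsilon\lambda\theta(z)\le2\epsilon b(z).
\]
By symmetry, the other root satisfies the corresponding bounds at $(1,1)$.
\end{proof}

Such moves lead away from singular points. Suppose that a multi-affine $f$ vanishes to order exactly $r\ge2$ at $e$. Choose $S$ with $|S|=r$ and $\partial_Sf(e)\ne0$. If $e'\ne e$ agrees with $e$ outside two coordinates $i,j\in S$, then
\begin{equation}\label{eq:order}
\partial_{S\setminus\{i\}}f(e')=(e'_i-e_i)\partial_Sf(e),\qquad
\partial_{S\setminus\{j\}}f(e')=(e'_j-e_j)\partial_Sf(e).
\end{equation}
Hence $f$ vanishes to order less than $r$ at $e'$.

\medskip
\noindent\emph{Proof of Lemma \ref{lem:boundary}.}

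We use two standard facts of complex geometry (Chirka, 1989).
\begin{enumerate}
\item[(F1)] A sequence of nonempty algebraic subsets of $\hC^k$ of pure dimension $r$ and bounded degree has a subsequence that converges in the Hausdorff metric to an algebraic set of pure dimension $r$. This follows from the theorems of Bishop and Chow.
\item[(F2)] Let $U\subset\mathbb C^r$ and $B$ be bounded polydiscs. If a nonempty analytic subset of $U\times B$ of pure dimension $r$ projects properly to $U$, then it projects onto $U$.
\end{enumerate}

We work on $[0,1]^k$. The moves above show that if $f$ has a zero in the cube, it has one on the boundary. If the lemma fails, there are therefore $f_n,p_n$ such that the maximum of $|p_n|$ over the zeros of $f_n$ in the cube is one, while its maximum over the zeros on the boundary tends to zero.

A \emph{large sequence} is a sequence of zeros $z_n$ of $f_n$ in the cube, defined for infinitely many $n$, with $\inf_n|p_n(z_n)|>0$. Eventually such points are interior and the degenerate case does not occur. So Lemma \ref{lem:arc} applies in every coordinate plane through $z_n$, with $\epsilon\to0$.

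\smallskip
\emph{Step 1: normalization.} Choose a convergent large sequence $z_n$ whose limit has as many coordinates in $(0,1)$ as possible, and restrict to its indices. Reflect coordinates so that the remaining ones tend to zero. Replace each coordinate $y_j$ by $u_j=y_j/z_{n,j}$. The cube becomes $\prod_j[0,b_{n,j}]$, where $b_{n,j}\to b_j\in(1,\infty]$. Put $O=\prod_j(0,b_j)$. The \emph{walls} are the hyperplanes $u_j=0$, together with the hyperplanes $u_j=b_j$ for finite $b_j$.

After multiplying by constants and passing to a subsequence, $f_n$ converges in these coordinates to a multi-affine $f\ne0$. Let $X_n\subset\hC^k$ be the set of common zeros of $f_n$ and $p_n$. It contains $(\infty,\ldots,\infty)$, and all its components have dimension at least $k-2$. A component of higher dimension would meet some coordinate plane through $(1,\ldots,1)$ in infinitely many points, contrary to Lemma \ref{lem:arc}(b). By (F1), we may assume that $X_n\to X$, where $X$ has pure dimension $k-2$.

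Let $E$ be the set of limits in $O$ of large sequences. It contains $(1,\ldots,1)$, and $f=0$ on $E$. We claim:
\begin{quote}
$(*)$ If a large sequence tends to $e\in E$, and ends $v_n$ of its arcs in the $(i,j)$-plane tend to $v\in[0,\infty]^k$, then $v$ lies on a wall.
\end{quote}
Suppose not. After passing to a subsequence and possibly exchanging $i$ and $j$, we have $v_{n,j}=b_{n,j}\to\infty$, and $v_i\in(0,b_i)$ if $b_i$ is finite. Move along the arc halfway to $v_n$ in coordinate $j$. By Lemma \ref{lem:arc}(a), this gives a large sequence. In the original coordinates it has $y_j\to1/2$. By monotonicity of the arc, all coordinates with finite upper limit $b$ still stay away from $0$ and $1$. This contradicts the choice of $z_n$ and proves $(*)$.

\smallskip
\emph{Step 2: regular points.} Let $e\in E$, and consider a large sequence tending to $e$. The ends of its arcs stay at a positive distance from $e$. By Lemma \ref{lem:arc}(a), moving a small fixed distance along these arcs gives another large sequence. By \eqref{eq:order}, a point of $E$ at which $f$ has the smallest order of vanishing must therefore have $\nabla f\ne0$.

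Call $i$ \emph{active} if $\partial_if(e)\ne0$ for some $e\in E$. Near such an $e$, the zero sets of $f_n$ are graphs over a fixed box in the variables other than $u_i$, and they converge to the graph $f=0$. Successive small moves in the $(i,j)$-planes, $j\ne i$, show that $E$ contains this graph near $e$. All these points are limits along the same indices as $e$.

\smallskip
\emph{Step 3: the component at infinity.} Let $X_0$ be an irreducible component of $X$ that contains $(\infty,\ldots,\infty)$. It is not contained in a wall. Let $i$ be active, let $j\ne i$, and let $\pi$ delete coordinates $i$ and $j$. We show that $\pi(X_0)\ne\hC^{k-2}$.

Suppose that equality holds. By dimension, outside a proper algebraic subset of $\hC^{k-2}$ the fibers of $X$ are finite and the fibers of $X_0$ avoid the walls. By Step 2, $\pi(E)$ contains a real open set, so some $\pi(e)$ with $e\in E$ lies outside that subset. Let $x\in X_0$ lie over $\pi(e)$, and let $z_n\to e$ be a large sequence.

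Take an arbitrarily small bidisc $B$ around $(x_i,x_j)$, in local coordinates, whose boundary misses the fiber of $X$. Then take a sufficiently small polydisc $U$ around $\pi(e)$. For large $n$, the set $X_n$ meets $U\times B$ but not $\overline U\times\partial B$. By (F2), it has a point in $U\times B$ over $\pi(z_n)$. Thus $x$ is a limit of common zeros in the $(i,j)$-planes through $z_n$. By Lemma \ref{lem:arc}(b), $x$ is also a limit of ends of arcs. By $(*)$ it lies on a wall, a contradiction.

For $k=2$ this already finishes the proof, since $\pi$ then maps onto a point. For $k\ge3$, a hypersurface in $\hC^{k-1}$ projects onto $\hC^{k-2}$ when a suitable coordinate is deleted. Hence deleting only the active coordinate $i$ maps $X_0$ onto an irreducible set of dimension less than $k-2$. By dimension, $X_0$ is the product of that set with $\hC$ in coordinate $i$. This holds for every active $i$, so
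\begin{equation}\label{eq:cyl}
X\text{ contains every point whose inactive coordinates all equal }\infty.
\end{equation}

\smallskip
\emph{Step 4: the resultant.} Fix an active $i$ and $e^0\in E$ with $\partial_if(e^0)\ne0$. Work along the indices of a large sequence tending to $e^0$, and put
\[
W_n=p_n\,\partial_if_n-f_n\,\partial_ip_n.
\]
This polynomial is free of $u_i$ and has degree at most two in each other variable. At zeros of $f_n$ it equals $p_n\partial_if_n$. By the graph description in Step 2, it is bounded on a fixed box. Along a subsequence it therefore converges to a polynomial $W$, and $W(e^0)\ne0$.

Up to sign, $W_n$ is the resultant of $f_n$ and $p_n$ in $u_i$. Its homogenization of degree two in each remaining variable vanishes on $X_n$, so that of $W$ vanishes on $X$. By \eqref{eq:cyl}, the coefficient of $\prod_{j\text{ inactive}}u_j^2$ in $W$ is the zero polynomial in the active variables. We will show that, for every inactive $j$, the number $b_j$ is finite and $u_j(b_j-u_j)$ divides $W$. Together with the degree bound, this forces $W=0$, which is the desired contradiction.

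Let $j$ be inactive, and let $e$ lie on the graph near $e^0$, so that $\partial_if(e)\ne0$ and $W(e)\ne0$. Since $\partial_jf(e)=0$, in the $(i,j)$-plane through $e$ we have
\[
f=(u_i-e_i)\,\ell(u_j),\qquad\ell\text{ affine},\quad\ell(e_j)\ne0.
\]
Take a large sequence tending to $e$. Along a subsequence, let $v^-,v^+$ be the limits of the ends of its arcs in the $(i,j)$-plane, with $v^-_j\le e_j\le v^+_j$.

Suppose that one of them, $v$, has $v_j\in(0,b_j)$. Then $v_i\ne e_i$ by $(*)$. Moving toward this end until $u_i$ has changed by a small fixed amount gives a point $e'\in E$ in the plane with $e'_i\ne e_i$. Then $\ell(e'_j)=0$, so $\ell$ is nonconstant and $\partial_jf(e')\ne0$. This is impossible because $j$ is inactive. Hence $v^-_j=0$ and $v^+_j=b_j$. Since $p_n\to0$ at the ends, $W$ vanishes in this plane at $u_j=0$, and also at $u_j=b_j$ if $b_j$ is finite.

Suppose that $b_j=\infty$. If $\ell$ is nonconstant, the only zero of $f$ in the plane with $u_j=\infty$ has $u_i=e_i$. Then $v^+$ lies on no wall, contrary to $(*)$. If $\ell$ is constant, every point with $u_i=e_i$ and $u_j>0$ is a limit of zeros of $f_n$ in the cube. Then $|W|\le|\ell|$ on this half-line, so $W$ is constant there. This contradicts $W(e)\ne0$ and the vanishing at $u_j=0$. So $b_j$ is finite. As $e$ varies over the graph, the divisibility follows. \qed

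\medskip
\noindent\emph{Proof of Lemma \ref{lem:grid}.}

A holomorphic function is \emph{$r$-valent} if it takes each value at most $r$ times. We need the following fact. The use of valence to control algebraic functions follows Roytwarf and Yomdin (1997).
\begin{quote}
(V) Let $P$ be holomorphic in $|t|<2$, and either constant or $r$-valent. Every subset of $[0,1]$ that meets all closed subintervals of length $1/(2r+2)$ contains a point with $|P|\ge c(r)|P(0)|$, where $c(r)>0$.
\end{quote}
To see this, choose $r+1$ points of the set at mutual distances at least $1/(2r+2)$. Normalize $P$ so that the largest of its first $r+1$ Taylor coefficients has modulus one. Cartwright's theorem (Hayman, 1994, Chapter 2) states that $r$-valent functions so normalized are uniformly bounded on compact subsets of the disc. If (V) failed, a limit function would be nonzero and have $r+1$ distinct zeros. This contradicts Hurwitz's theorem. In particular, (V) applies to polynomials of bounded degree.

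Suppose that the lemma fails for $\nu_0=n$, for every $n$. The data $R,H,\psi,\eta,p,z$ then depend on $n$. We may assume that $\kappa$ and the face are fixed and that $p(z)=1$. Put $\omega_n=\sqrt{\log n}$.

For given $\tau$, introduce coordinates on the face by $x_j=z_j\pm\rho_{j,\tau}(z_j)u_j$, with the sign pointing away from the nearer end of $[-1,1]$. The range $u_j\in[0,1]$ is always feasible. Call $j$ \emph{pinned} if $1-|z_j|<\tau$. If $j$ is not pinned, all of $[-1,1]$ is feasible. Since $\rho_{j,\tau}$ is $\frac12$-Lipschitz, a $(\tau,\nu)$-grid meets every interval of length $2/\nu$ in these ranges.

Let $T(\tau)$ be the sum of the absolute values of the coefficients of $\eta-\eta(z)$ as a polynomial in $u$. The derivatives of $\eta$ at $z$ are bounded by $CR$. Thus the coefficient of $u^\alpha$ is at most $CR\prod_j\rho_{j,\tau}(z_j)^{\alpha_j}$ in absolute value, and $T(1)\le CR$.

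\smallskip
\emph{Step 1: choice of scale.} Suppose that $T(1/H)\le\omega_nR/H$, and take $\tau=1/H$. By (W1), $\psi(\eta)\ge K^{-\omega_n-1}\psi(\eta(z))$ for $u\in[0,1]^{q+s}$. Applying (V) one coordinate at a time gives a point with $|p|\ge c$ in any product of $(\tau,n)$-grids. For large $n$ this point satisfies \eqref{eq:good}, contrary to assumption.

So, for large $n$, continuity gives $\tau\in[1/H,1]$ with $T(\tau)=\omega_nR\tau$. Fix this $\tau$ and write $T=T(\tau)$. In the coordinates $u$, put $f_n=(\eta-\eta(z))/T$ and $p_n=p$. Along a subsequence, the set of pinned coordinates is fixed and $f_n\to f\ne0$, with $f(0)=0$.

A monomial that contains a pinned variable, or that has total degree at least two in the curved variables, has coefficient at most $C/\omega_n$ in $f_n$. Hence $f$ is multi-affine and free of pinned variables, and each of its monomials contains at most one curved variable.

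\smallskip
\emph{Step 2: a regular point.} Now call a sequence of real zeros $u_n$ of $f_n$ large if its pinned coordinates are zero and $\inf_n|p_n(u_n)|>0$. Subsequences are allowed, as before. The zero sequence is large. Among the limits of large sequences in $(-1,1)^{q+s}$, choose $e=\lim u_n$ at which $f$ has the smallest order of vanishing $r$.

Suppose that $r\ge2$, and take $S$ as in \eqref{eq:order}. It suffices to find a large sequence with a nearby limit $e'\ne e$ that differs from $e$ only in two coordinates of $S$. Let $\delta>0$ be small.

If $S$ contains two linear variables, use their plane and the square of half-side $2\delta$ around $u_n$. In the degenerate case, or if an end of the arc has $|p_n|\ge|p_n(u_n)|/10$, move to the boundary of the square. Otherwise move a distance $\delta$ in the maximum norm and use Lemma \ref{lem:arc}(a). Either move gives the required sequence.

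In the remaining case, $S$ consists of one curved and one linear variable. Denote their increments from $u_n$ by $t$ and $y$. In this plane,
\[
f_n=A_n(t)+yB_n(t),\qquad p_n=P_n(t)+yQ_n(t),
\]
where $A_n(0)=0$, $A_n\to0$, and $B_n(t)\to\sigma t$ with $\sigma\ne0$. Hence $B_n=(t-t_n)\widetilde B_n$, with real $t_n\to0$ and $\widetilde B_n\to\sigma$. If $t_n=0$ infinitely often, then $f_n$ vanishes on the line $t=0$, and one of $y=\pm\delta$ will do. Otherwise, on the curve $y=-A_n/B_n$ we have
\[
p_n=W_n/B_n,\qquad W_n=P_nB_n-Q_nA_n.
\]
If $W_n\not\to0$, then along a subsequence $\max_{[\delta/2,\delta]}|W_n|$ is bounded away from zero. The maximizers give the required sequence, with $y\to0$.

If $W_n\to0$, then on the curve $p_n=W_n(t_n)/B_n(t)+o(1)$, uniformly for $|t|\le1$. So $|W_n(t_n)/B_n(0)|$ is bounded away from zero. In particular, $W_n(t_n)=-Q_n(t_n)A_n(t_n)\ne0$, and hence $|y|\to\infty$ as $t\to t_n$. Some $t$ between $0$ and $t_n$ therefore has $|y|=\delta$. There $|B_n(t)|\le2|B_n(0)|$ for large $n$, so these points form the required sequence. We conclude that $r=1$.

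\smallskip
\emph{Step 3: reaching the grid.} Choose $i$ with $\partial_if(e)\ne0$. This coordinate is not pinned. Consider any product grid as in the lemma, for this $\tau$ and $i$ and with $\nu_0=n$. Constants in this step may depend on the sequence, but not on $n$ or the grid.

For small $\delta$ and large $n$, the zero set of $f_n$ through $u_n$ is a holomorphic graph in coordinate $i$ over the polydisc of radius $2\delta$ around the other coordinates of $u_n$. It is real over real points and stays close to $e$. Restrict $p_n$ to this graph. In each variable separately, the restriction is constant or $l^2$-valent by B\'ezout's theorem, since $f_n$ and $p_n$ have degree less than $l$. Apply (V) successively on the intervals $[u_{n,j},u_{n,j}+\delta]$, $j\ne i$. This gives a zero of $f_n$ near $e$ with $|p_n|\ge c$, whose coordinates other than $i$ are grid values.

Near $e$, the derivative $\partial\eta/\partial u_i$ has constant sign and absolute value at most $CT$. By (W2), we can move $u_i$ in a suitable direction while keeping $\psi(\eta)\ge\psi(\eta(z))/K$. The available interval has length $c\min(1,1/T)$ if $\kappa=1$, and length $c$ if $\kappa=0$. The mesh of the $i$th grid is at most $2/\{n(1+\kappa R\tau)\}$. This is of smaller order than the available length, because $T=\omega_nR\tau$ and $\omega_n=o(n)$.

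A last application of (V), to the polynomial $p_n$ on this line, gives a grid point with $p^2\psi(\eta)\ge c\,\psi(\eta(z))$. For large $n$ it satisfies \eqref{eq:good}, which is a contradiction. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Annals of Statistics}, 35, 772--792.

Calvi, J.-P. and Levenberg, N. (2008). Uniform approximation by discrete least squares polynomials. \emph{Journal of Approximation Theory}, 152, 82--100.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chirka, E. M. (1989). \emph{Complex Analytic Sets}. Kluwer.

Dette, H., Liu, X. and Yue, R.-X. (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.

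Freise, F., Gra{\ss}hoff, U., R\"ottger, F. and Schwabe, R. (2020). $D$-optimal designs for Poisson regression with synergetic interaction effect. arXiv:2006.04656.

Hayman, W. K. (1994). \emph{Multivalent Functions}, 2nd ed. Cambridge University Press.

Hsu, D. and Mazumdar, A. (2023). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 363--366.

Li, Y. and Deng, X. (2021). On efficient design of pilot experiment for generalized linear models. arXiv:2103.11493.

Li, Y., Kang, L. and Deng, X. (2020). A maximin $\Phi_p$-efficient design for multivariate GLM. arXiv:2008.06475.

Mason, B., Jun, K.-S. and Jain, L. (2022). An experimental design approach for regret minimization in logistic bandits. arXiv:2202.02407.

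Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. \emph{Annales de l'Institut Fourier}, 47, 825--858.

Schmidt, D. and Schwabe, R. (2017). Optimal design for multiple regression with information driven by the linear predictor. \emph{Statistica Sinica}, 27, 1371--1384.

Woods, D. C., Lewis, S. M., Eccleston, J. A. and Russell, K. G. (2006). Designs for generalized linear models with several variables and model uncertainty. \emph{Technometrics}, 48, 284--292.

Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. \emph{Statistica Sinica}, 21, 1415--1430.
\par\endgroup

\end{document}
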